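# On Acceleration Beyond the Krylov Rate for Coupled Nonlinear Elliptic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A block relaxation sweep for a coupled nonlinear elliptic system defines a fixed point mapping $T$. We ask how many calls to a subroutine for $T$ are needed to compute the fixed point to accuracy $\epsilon$. Methods which combine iterates with scalar coefficients, such as Chebyshev acceleration, Newton–GMRES and Anderson mixing, can need of the order of $\log(1/\epsilon)/\log\log(1/\epsilon)$ calls even for the Laplacian. We show that this count can be reduced by a power of the logarithm. For coupled scalar equations in divergence form on the $d$-dimensional cube, with bounded measurable coefficients and mixed boundary conditions, a randomized method started near a regular solution needs an expected number of $O((\log 1/\epsilon)^{1-1/(2d)})$ calls. Apart from a priori bounds it uses only values of $T$. It needs no Jacobian, no transpose, and none of the intermediate variables of the sweep. The result covers Gummel's mapping for the drift-diffusion model at every regular solution, whatever the bias. The proof rests on smoothing and on the low rank of far fields. For the larger class of all smooth mappings with these two properties, we show that no deterministic method improves on the order of the Krylov count. For the same class, no randomized method has an exponent below $1-1/(2d-1)$ if $d\ge2$, or below $1/2$ if $d=1$. Only calls to $T$ are counted.

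**Key words:** Nonlinear acceleration, matrix-free methods, elliptic systems, superlinear convergence, randomized algorithms, lower bounds.

**AMS(MOS) Classification:** 65B, 65H10, 65N, 65Y20.

## 1 Introduction.

This paper deals with coupled elliptic systems for which one has a solver for each equation but none for the whole. A standard example is the steady state drift-diffusion model

$$\nabla\cdot(e^{u-v}\nabla v)=0,\qquad \nabla\cdot(e^{w-u}\nabla w)=0,\qquad -\nabla^2u+e^{u-v}-e^{w-u}-k_1=0. \tag{1.1}$$

Gummel's mapping $T$ takes a potential $u$, solves the first two equations for $v$ and $w$, and returns the potential obtained from the third. An accelerator sees only the pairs $(u,T(u))$. Every call costs several elliptic solves, so the basic question is how few calls suffice.

Kerkhoven and Saad [13] compared three accelerators in this setting and found nonlinear GMRES to be the best. Their explanation was that ellipticity makes the derivative of $T$ compact. Assuming diagonalizability and an algebraic clustering rate for the eigenvalues, they bounded the linear residual after $k$ steps by an expression of the form $(C/k)^{ck}$. Bounds in terms of singular values [18, 20] have the same form, and Jacobian-free Newton–Krylov methods have become a standard tool [14]. Such a bound corresponds to

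$$O\!\left(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\right) \tag{1.2}$$

steps for accuracy $\epsilon$. We know of no better count in the literature for mappings of this kind. For general linear systems with a given condition number, Krylov methods are known to be optimal in the number of matrix by vector products [6].

We show that (1.2) is not optimal for elliptic systems. Ellipticity has a second consequence besides compactness: the response in a cube to sources outside its neighborhood lies very close to a space of small dimension. We exploit this by letting the coefficients which combine the iterates vary from one part of the domain to another. For the systems described in §2, and from a starting point near a regular solution, the resulting randomized method needs an expected number of

$$O\big((\log 1/\epsilon)^{1-1/(2d)}\big) \tag{1.3}$$

calls. The exponents in one, two and three dimensions are $1/2$, $3/4$ and $5/6$. The original iteration need not converge, and the coefficients need only be bounded and measurable in the space variable.

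In §2 we isolate the properties of $T$ which are used and state the main theorems. In §3 we prepare two lemmas, and in §4 we describe and analyze the method, first for linear and then for nonlinear mappings. In §5 we prove three lower bounds. The first shows that scalar coefficients cannot improve on (1.2) for a particular Poisson problem. The other two concern the abstract class of §2, and their examples are not differential equations. They show that for this class randomization is necessary, and that the exponent in (1.3) is optimal for $d=1$ and within $1/(2d(2d-1))$ of optimal for $d\geq2$. Appendix A verifies the hypotheses for elliptic systems and for (1.1).

The closest earlier work concerns the recovery of an operator from its products with vectors. The low rank of elliptic far fields for rough coefficients is due to Bebendorf and Hackbusch [2]. It was sharpened by Ma [17], and the optimal exponent for a single equation was obtained recently; see [12] and the references there. Hierarchical matrices can be recovered from products with the matrix and its transpose [16, 15]. Schäfer and Owhadi [22] recover the solution operator of a self-adjoint elliptic equation to accuracy $e^{-L}$ from $O(L^{d+1})$ solves. Using such an approximation as a preconditioner suggests a count of $L^{d+1}+\log(1/\epsilon)/L$, and this observation is our starting point.

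That route is not open for a coupled system. The derivative of $T$ is not self-adjoint and, as was pointed out in [13], difference quotients do not give products with its transpose. Without the transpose even a matrix of rank one cannot be recovered efficiently, and the rates proved in [3] for elliptic operators are algebraic. See [11, 8] for further work on one-sided queries. Our method therefore does not recover the derivative. It learns only the local spaces in which the error is going to lie. Local fits to random test vectors are familiar from bootstrap algebraic multigrid [4], and combinations of test vectors which vanish on a block are used in [15].

## 2 Fixed Point Mappings of Elliptic Type.

Let $\Omega=(0,1)^d$ and $X=L^\infty(\Omega;\mathbb R^\nu)$, with the maximum norm on $\mathbb R^\nu$. We write $\|z\|$ for the norm of $X$ and $\|z\|_E$ for the supremum norm over $E$. Sets of measure zero are ignored. We let

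- $\mathcal D_i$ be the set of dyadic subcubes of $\Omega$ of side $2^{-i}$,
- $Q^+$ be the union of $Q\in\mathcal D_i$ and the cubes of $\mathcal D_i$ which touch it.

**Definition 2.1** *Let $M\ge2$ and $0<\theta\le1$. Let $T$ be Fréchet differentiable on the ball of radius $1/M$ about a fixed point $u^*\in X$, and put $K=T'(u^*)$, $A=I-K$. We say that $T\in\mathcal E(M,\theta)$ if the following hold.*

- *(E1) $\|K\|,\|A\|,\|A^{-1}\|\le M$, and $\|T'(u)-K\|\le M\|u-u^*\|$ on the ball.*
- *(E2) For $Q\in\mathcal D_i$ and $z\in X$ there is a constant $c\in\mathbb R^\nu$ with $\|Kz-c\|_Q\le M2^{-\theta i}\|z\|$.*
- *(E3) For each dyadic $Q$ and each $L\ge1$ there is a space $H$ of functions on $Q$, with $\dim H\le ML^{d-1}$, such that*
$$\min_{h\in H}\|Kz-h\|_Q\le2^{-L}\|z\|$$
*whenever $z=0$ on $Q^+$, and whenever $z=Kz$ on $Q^+$.*

Condition (E2) expresses smoothing and (E3) the low rank of far fields. The spaces $H$ are not known to the algorithm. An algorithm may compute freely with the functions it has obtained, and its cost is the number of evaluations of $T$. Our main result is the following.

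**Theorem 2.1** *There are constants $\varrho,c,C>0$ and a randomized algorithm, all depending only on $d,\nu,M,\theta$, with the following properties. Let $T\in\mathcal E(M,\theta)$ and let the starting point satisfy $\|u_0-u^*\|\le\varrho$. For $0<\epsilon<1/2$ the algorithm returns a point within $\epsilon$ of $u^*$ after an expected number of at most*
$$C(\log1/\epsilon)^{1-1/(2d)}$$
*evaluations of $T$. If it is run without stopping, then almost surely its approximation $u^{(k)}$ after $k$ evaluations satisfies*
$$\|u^{(k)}-u^*\|\le\exp\big(-c\,k^{2d/(2d-1)}\big)\quad\text{for all large }k.$$

Next we describe the systems to which this applies. Let $\Gamma\subset\partial\Omega$ be a nonempty finite union of closed, axis-parallel, $(d-1)$-dimensional rectangles. Given $u\in X$, a sweep computes $U=(U_1,\dots,U_p)$ from

$$-\nabla\cdot\big(a_j(x,u,U)\nabla U_j\big)+g_j(x,u,U)=0,\qquad j=1,\dots,p, \tag{2.1}$$

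with $U=U^D$ on $\Gamma$ and zero conormal derivatives elsewhere. It returns $T(u)=\Pi U$, the first $\nu$ components of $U$. The other components are not seen.

We assume that $U^D$ is Lipschitz on $\bar\Omega$. The symmetric matrices $a_j$ and the scalars $g_j$ are measurable in $x$ and twice continuously differentiable in $(u,U)$. For $(u,U)$ in any bounded set, they and these derivatives are bounded, and the $a_j$ are positive definite, uniformly in all arguments.

Let $U^*$ be a bounded weak solution of (2.1) with $u=u^*=\Pi U^*$. Let $H^1_\Gamma$ denote the $H^1$ functions which vanish on $\Gamma$. The linearized equations are

$$-\nabla\cdot(a_j^*\nabla Y_j)=\nabla\cdot\big(a_j'(f,Y)\nabla U^*_j\big)-g_j'(f,Y),\qquad Y\in H^1_\Gamma\cap L^\infty. \tag{2.2}$$

Here $a_j^*=a_j(x,u^*,U^*)$, and a prime denotes the derivative at $(u^*,U^*)$ in the direction $(f,Y)$. We call $U^*$ *regular* if (2.2) has only the solution $Y=0$, both for $f=0$ and for $f=\Pi Y$. The first condition says that the sweep is nondegenerate, and the second that the coupled system is.

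**Theorem 2.2** *Under these assumptions, if $U^*$ is regular, then (2.1) has a differentiable branch of solutions $U(u)$ with $U(u^*)=U^*$. The mapping $T(u)=\Pi U(u)$ belongs to $\mathcal E(M,\theta)$ for some $M$ and $\theta$.*

The proof, and the application to (1.1), are given in Appendix A.

## 3 Matrix Free Products and Local Subspaces.

Throughout §3 and §4 we assume $T\in\mathcal E(M,\theta)$. The method has one integer parameter $J$, the number of levels. We put

$$P=2^{(d+1)J},\quad \eta=P^{-6J},\quad r=\lfloor M(\log_21/\eta)^{d-1}\rfloor+\nu,\quad m=3\cdot10^d\,r,\quad \kappa=15mM^3 .$$

Thus $r$, $m$ and $\kappa$ are $O(J^{2d-2})$. We fix $J_0\ge9$ such that

$$\kappa\le2^{\theta J/4}\qquad\text{for all }J\ge J_0, \tag{3.1}$$

and assume $J\ge J_0$. For each dyadic $Q$, let $H_Q$ be the space given by (E3) for $2^{-L}=\eta$, enlarged by the constants. Then $\dim H_Q\le r$.

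Products with $K$ are approximated by differences. If $\|u-u^*\|\le\eta/(2M)$ and $t=\eta/(2M\|y\|)$, then (E1) gives

$$\tilde Ky:=\frac{T(u+ty)-T(u)}{t},\qquad \|\tilde Ky-Ky\|\le\eta\|y\|. \tag{3.2}$$

We set $\tilde K0=0$. Only the inequality in (3.2) will be used, so $\tilde K$ need not be linear.

The first lemma extracts a good subspace from a known set, without knowledge of the space $H$ which approximates it.

**Lemma 3.1** *Let $Z$ be a compact, convex, symmetric set in a normed space, spanning a subspace of dimension at most $m$. From $Z$ one can construct at most $r$ vectors $\phi_s$, with $\|\phi_s\|\le1$, having the following property. If all elements of $Z$ lie within $\omega$ of some subspace $H$ with $\dim H\le r$, then for each $f\in Z$ there is a $\xi$ with*
$$\Big\|f-\sum_s\xi_s\phi_s\Big\|\le m\omega,\qquad|\xi|_\infty\le\sqrt m\,\|f\|.$$

*Proof.* By John's theorem, the span of $Z$ carries a Euclidean norm with $\|f\|\le|f|\le\sqrt m\|f\|$, and there is an ellipsoid $E$ with $E\subset Z\subset\sqrt mE$. Let the $\phi_s$ be Euclidean unit vectors along the $r$ longest axes of $E$, or along all axes if there are at most $r$. Let $\sigma$ be the next semi-axis, or $0$ if there is none.

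For $f\in Z$ let $\xi$ be the coefficient vector of its orthogonal projection on the span of the $\phi_s$. Then $|\xi|_\infty\le|f|$, and the remainder has norm at most $\sqrt m\sigma$.

If $\sigma>0$, then $Z$ contains all $f$ with $\|f\|\le\sigma/\sqrt m$ in a subspace of dimension $r+1$. By the theorem of Krein, Krasnosel'skii and Milman [21, Ch. II], such a subspace contains a nonzero $f$ with $\operatorname{dist}(f,H)=\|f\|$. Hence $\sigma\le\sqrt m\,\omega$. □

A *local family of level $i$* is a list of functions $\phi$ with $\|\phi\|\le1$, each supported in one cube of $\mathcal D_i$, with at most $2r$ functions to a cube. We identify it with the mapping $D\xi=\sum_\phi\xi_\phi\phi$, so that $\|D\xi\|\le2r|\xi|_\infty$. For $i\le J$ the number $N$ of functions is at most $m2^{dJ}\le P$.

By *test vectors drawn from $D$* we mean
$$y_l=Dg_l/(2r),\qquad l=1,\dots,m,$$
where the $g_l$ are independent and uniform on $[-1,1]^N$. They satisfy $\|y_l\|\le1$. We write $y(\alpha)=\sum_l\alpha_ly_l$. The second lemma shows that these $m$ vectors reproduce every element of the range of $D$ near any one cube, together with its image under $K$.

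**Lemma 3.2** *Let $0\le i<J$ and draw test vectors from a local family $D$ of level $i+1$. With probability at least $1-2^{di}mP^{-3/2}$ the following holds. For every $Q\in\mathcal D_i$ and every $\xi$ there is an $\alpha\in\mathbb R^m$ such that $z=D\xi-y(\alpha)$ satisfies*
$$|\alpha|_1\le P^3|\xi|_\infty,\qquad z=0\text{ on }Q^+,\qquad\|Kz\|_{Q^+}\le\eta P^4|\xi|_\infty. \tag{3.3}$$

*Proof.* Fix $Q$, and let $Q'$ range over the at most $3^d$ cubes of $\mathcal D_i$ in $Q^+$. Call $\phi$ near if its cube lies in one of the sets $Q'^+$, and far otherwise. At most $10^d\cdot2r$ functions are near. For far $\phi$, (E3) gives $h_{Q',\phi}\in H_{Q'}$ with $\|K\phi-h_{Q',\phi}\|_{Q'}\le\eta$. Define
$$\mathcal N=\Big\{\zeta\in\mathbb R^N:\ \zeta_\phi=0\text{ for near }\phi,\quad\sum_{\phi\text{ far}}\zeta_\phi h_{Q',\phi}=0\text{ for all }Q'\Big\}.$$
This subspace has codimension $s\le2\cdot10^dr+3^dr\le m$. If $\zeta\in\mathcal N$, then $D\zeta=0$ on $Q^+$ and $\|KD\zeta\|_{Q^+}\le\eta|\zeta|_1$.

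Let $\bar g_1,\dots,\bar g_s$ be the orthogonal projections of $g_1,\dots,g_s$ on $\mathcal N^\perp$. The distance from $\bar g_l$ to the span of the others is at least $|\langle e,g_l\rangle|$, for a unit vector $e\in\mathcal N^\perp$ which is independent of $g_l$. Some coordinate of $e$ has modulus at least $N^{-1/2}$. Conditioning on the other coordinates of $g_l$ shows that $|\langle e,g_l\rangle|\le P^{-2}$ has probability at most $\sqrt NP^{-2}\le P^{-3/2}$.

Suppose that all $s$ distances exceed $P^{-2}$. Then every $\xi$ can be written as
$$\xi=\zeta+\sum_{l\le s}c_lg_l,\qquad\zeta\in\mathcal N,\qquad|c_l|\le P^2|\xi|_2\le P^{5/2}|\xi|_\infty.$$
Put $\alpha_l=2rc_l$ for $l\le s$ and $\alpha_l=0$ otherwise, so that $z=D\zeta$. By (3.1), $m^2\le P^{1/2}$. Hence $|\alpha|_1\le P^3|\xi|_\infty$ and $|\zeta|_1\le N(1+mP^{5/2})|\xi|_\infty\le P^4|\xi|_\infty$. A union bound over $l$ and $Q$ completes the proof. □

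## 4 Acceleration by Local Mixing.

### 4.1 The linear case

We first solve $Ax=b$ with the inexact products (3.2). The method goes from small cubes to large ones and spends one product on each level. The intermediate steps do not reduce the norm of the error. They reduce its distance from the span of a known local family. The step on level $i$ multiplies the bound on this distance by $\kappa2^{-\theta i}$ and replaces the family by a coarser one. After $J$ steps the distance is $2^{-cJ^2}$, and the remaining family is small enough to be eliminated directly.

Define
$$R_i=P^{4(J-i+1)},\qquad\delta_i=\prod_{j=i}^J\kappa2^{-\theta j},\qquad0\le i\le J.$$
The mean of $j$ over $i\le j\le J$ is at least $J/2$, and $\eta P^5R_0=P^{9-2J}$. Therefore (3.1) and $J\geq 9$ give

$$\delta_i\le2^{-\theta J(J-i+1)/4}\le1,\qquad\eta P^5R_0\le2^{-J^2}\le\delta_i/\kappa. \tag{4.1}$$

By the constants on $Q$ we mean the $\nu$ coordinate vectors multiplied by the indicator $1_Q$. Ties in the choices below are broken by a fixed rule.

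**Algorithm: Setup**

(1) *Start:* Let $D_J$ consist of the constants on the cubes of $\mathcal D_J$.

(2) *Coarsen:* For $i=J-1,\dots,0$ do:

- Draw new test vectors $y_l$ from $D_{i+1}$, compute $\hat y_l=\tilde Ky_l$, and store both for level $i$. Write $\hat y(\beta)=\sum_l\beta_l\hat y_l$.
- For each $Q\in\mathcal D_i$ apply Lemma 3.1 to
$$Z_Q=\big\{\hat y(\beta)|_Q:\ |\beta|_1\le2P^3R_{i+1},\ \ \|y(\beta)-\hat y(\beta)\|_{Q^+}\le8M\delta_{i+1}\big\}.$$
- Let $D_i$ consist of the resulting functions and the constants on each $Q\in\mathcal D_i$.

(3) *Finish:* Compute $\tilde K\phi$ for the at most $2r$ functions $\phi$ of $D_0$.

**Algorithm: Cycle**

(1) *Start:* Scale so that $\|b\|=1$, and set $x=b$.

(2) *Local mixing:* For $i=J-1,\dots,0$ do, with the test vectors of level $i$:

- Compute $\rho=b-x+\tilde Kx$.
- For each $Q\in\mathcal D_i$ let $\alpha_Q$ minimize $\|\rho-y(\alpha)+\hat y(\alpha)\|_{Q^+}$ subject to $|\alpha|_1\le P^3R_{i+1}$.
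- On each $Q$ set $x\leftarrow x+\rho+\hat y(\alpha_Q)$.

(3) *Global mixing:* Compute $\rho=b-x+\tilde Kx$. Let $\xi'$ minimize $\|\rho-\sum_{\phi\in D_0}\xi_\phi(\phi-\tilde K\phi)\|$ subject to $|\xi|_\infty\le R_0$. Return $x+D_0\xi'$, with the scaling undone.

Step (2) is a form of Anderson mixing [1] in which every cube has its own coefficients.

**Theorem 4.1** *The setup takes at most $(J+1)m=O(J^{2d-1})$ products and a cycle takes $J+1$. With probability at least $1-2^{-J}$ the setup is successful, in the following sense. For every $b$, and whatever errors obeying (3.2) occur in the cycle, the output satisfies*
$$\|x-A^{-1}b\|\le2^{-\theta J^2/4}\|b\|.$$

*Proof.* The counts are immediate. The vectors $g_l$ of level $i$ are independent of $D_{i+1}$. By Lemma 3.2, (3.3) holds on all levels except with probability at most $2^{dJ}mP^{-3/2}\le P^{-1/2}\le2^{-J}$. Assume that it holds, and let $\|b\|=1$.

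We claim that the error $e=A^{-1}b-x$ satisfies

$$e=D_i\xi+w,\qquad|\xi|_\infty\le R_i,\qquad\|w\|\le\delta_i \tag{4.2}$$

at the start for $i=J$, and after the step on level $i$ for $i<J$. At the start $e=KA^{-1}b$. By (E2), on each cube of $\mathcal D_J$ this is within $M^22^{-\theta J}\le\delta_J$ of a constant. That constant has norm at most $2M^2\le R_J$.

Now assume (4.2) for $i+1$. Write $R=R_{i+1}$, $\delta=\delta_{i+1}$ and $\tau=2^{-\theta i}\delta=\delta_i/\kappa$. By (4.1),
$$\eta P^5R\le\tau\le\delta\le1.$$
Since $\|x\|\le M+2rR+1\le P^5R$, (3.2) gives

$$\|\rho-Ae\|\le\tau,\qquad\|\hat y(\beta)-Ky(\beta)\|\le\tau\quad\text{if }|\beta|_1\le2P^3R. \tag{4.3}$$

Fix $Q\in\mathcal D_i$. We first show that $Z_Q$ is close to $H_Q$. Let $\beta$ satisfy the two constraints in the definition of $Z_Q$. Then $\|Ay(\beta)\|_{Q^+}\le8M\delta+\tau\le9M\delta$. Split
$$y(\beta)=y'+y'',\qquad y'=A^{-1}\big(1_{Q^+}Ay(\beta)\big).$$
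We have $\|y'\|\le9M^2\delta$, so by (E2) $Ky'$ is within $9M^3\tau$ of a constant on $Q$. The second part satisfies $y''=Ky''$ on $Q^+$ and $\|y''\|\le2P^3R+9M^2\le P^5R$. By (E3), $Ky''$ is within $\tau$ of $H_Q$ on $Q$. Together with (4.3) this shows that

$$\text{every element of }Z_Q\text{ lies within }11M^3\tau\text{ of }H_Q. \tag{4.4}$$

Next we show that the new error on $Q$ is close to $Z_Q$, up to a constant. Let $\alpha$ and $z$ be given by (3.3) for the vector $\xi$ in (4.2). Then $\alpha$ is admissible in step (2), and
$$e=y(\alpha)+z+w,\qquad\|Az\|_{Q^+}=\|Kz\|_{Q^+}\le\tau.$$
Moreover,
$$\rho-y(\alpha)+\hat y(\alpha)=(\rho-Ae)+Az+Aw+\big(\hat y(\alpha)-Ky(\alpha)\big).$$
On $Q^+$ this has norm at most $3\tau+M\delta\le4M\delta$. The minimizer $\alpha_Q$ does at least as well. Hence $\beta=\alpha-\alpha_Q$ satisfies both constraints, and $\hat y(\beta)|_Q\in Z_Q$.

The new error on $Q$ is
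$$e-\rho-\hat y(\alpha_Q)=\hat y(\beta)+Kw+Kz+\big(Ky(\alpha)-\hat y(\alpha)\big)+(Ae-\rho).$$
Each of the last three terms has norm at most $\tau$ on $Q$. By (E2), $Kw$ is within $M\tau$ of a constant of norm at most $2M$. By (4.4) and Lemma 3.1, $\hat y(\beta)|_Q$ is within $11mM^3\tau$ of a combination of the functions extracted from $Z_Q$. The coefficients of this combination are bounded by $\sqrt m(M+1)\,2P^3R\le P^4R=R_i$. The total remainder is at most $(11mM^3+M+3)\tau\le\kappa\tau=\delta_i$. This proves (4.2) for $i$.

Finally consider step (3), with $e=D_0\xi+w$ as in (4.2). By (3.2) and (4.1), $\rho$ is within $\delta_0$ of $Ae$. For any admissible coefficient vector, the sum in step (3) is within $\delta_0$ of its image under $AD_0$. The objective at $\xi$ is therefore at most $(M+2)\delta_0$, and so $\|A(e-D_0\xi')\|\le(M+4)\delta_0$. The final error is at most
$$M(M+4)\delta_0\le\kappa\,2^{-\theta J(J+1)/4}\le2^{-\theta J^2/4}.\qquad\square$$

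### 4.2 The nonlinear case

A cycle gains of the order of $J$ binary digits per product, and one setup serves for any number of cycles. We balance the two costs and then double $J$. Put $F(u)=T(u)-u$.

**Algorithm: Nonlinear Local Mixing**

Start with $u=u_0$, and stop if ever $F(u)=0$. For $J=J_0,2J_0,4J_0,\dots$ perform the following stage. All products are computed by (3.2) at the current $u$.

(1) *Setup:* Run the setup with parameter $J$.

(2) *Step:* Run a cycle with $b=F(u)$, obtaining $x$.

(3) *Test:* If $\|x\|\le2M\|b\|$, evaluate $F(u+x)$. If moreover $\|F(u+x)\|\le2^{-\theta J^2/8}\|b\|$, accept the step and set $u\leftarrow u+x$. If either test fails, keep $u$ and go to (1).

(4) *Continue:* End the stage once $\lceil192(d+1)\theta^{-1}J^{2d-2}\rceil$ steps have been accepted in it. Otherwise go to (2).

*Proof of Theorem 2.1.* By (E1), $\|F(u)+A(u-u^*)\|\le M\|u-u^*\|^2$. Hence

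$$\frac{\|u-u^*\|}{2M}\le\|F(u)\|\le2M\|u-u^*\|\qquad\text{if }\|u-u^*\|\le\frac1{2M^2}. \tag{4.5}$$

Write $\eta_J$ for $\eta$, and let $\varrho=\eta_{J_0}/(16M^4)$. We claim that throughout stage $J$

$$\|u-u^*\|\le\frac1{2M^2},\qquad\|F(u)\|\le\frac{\eta_J}{8M^3}. \tag{4.6}$$

This holds initially. By (4.5) it implies $\|u-u^*\|\le\eta_J/(4M^2)$, so (3.2) is valid. A step which passes the first test has $\|u+x-u^*\|\le\eta_J/(2M^2)$, and an accepted step decreases the residual. Thus (4.6) persists within a stage. A complete stage reduces the residual by a factor at most
$$2^{-24(d+1)J^{2d}}\le2^{-6(d+1)(2J)^2}=\eta_{2J},$$
so (4.6) passes to the next stage. By (4.5) we also obtain

$$\|u-u^*\|\le2^{-J^{2d}}\quad\text{at the end of stage }J\text{ and at all later times.} \tag{4.7}$$

After a successful setup every step of the stage is accepted. Indeed, Theorem 4.1 gives $\|x\|\le2M\|b\|$ and
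$$\|u+x-u^*\|\le M^2\|u-u^*\|^2+2^{-\theta J^2/4}\|b\|\le\big(M\eta_J+2^{-\theta J^2/4}\big)\|b\|.$$
By (4.5) and (3.1), $\|F(u+x)\|\le4M^22^{-\theta J^2/4}\|b\|\le2^{-\theta J^2/8}\|b\|$.

Each setup fails with conditional probability at most $2^{-J}$, so a stage uses at most two setups on average. A setup costs $O(J^{2d-1})$ evaluations. A step costs at most $J+2$, and at most one step is rejected for each setup. The expected cost of stage $J$ is therefore $O(J^{2d-1})$. We stop after the first stage with $J^{2d}\ge\log_2(1/\epsilon)$. Summing the geometric series of costs and using (4.7) proves the first assertion.

By the Borel–Cantelli lemma, almost surely only finitely many setups fail. For all large $J$, the number $k$ of evaluations made up to any moment of stage $2J$ is then at most $CJ^{2d-1}$. Now (4.7) gives the second assertion. □

Note that $\log(1/\eta_J)=O((\log1/\epsilon)^{1/d})$ in the last stage. For $d\ge2$ and small $\epsilon$, the increments in the difference quotients are thus much larger than the final error.

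## 5 Limits of Acceleration.

In this section $\nu=1$, $u_0=0$ and $k\ge2$, and $C$ depends only on $d$. The examples are affine mappings with $\|u^*\|\le2s$. The number $s>0$ is arbitrary, so the starting point may be as close to the solution as one likes.

### 5.1 Methods with scalar coefficients

Call a method *polynomial* if all its evaluation points and outputs satisfy
$$u_k\in u_0+\operatorname{span}\{T(u_j)-u_j:\ j<k\}.$$
This includes the three methods of [13] and Anderson mixing of any depth. The following standard interpolation argument shows that (1.2) is a true barrier for them.

**Theorem 5.1** *There is a bounded $g$ such that, for $T(u)=(-\nabla^2)^{-1}(u+g)$ with zero Dirichlet conditions on $\partial\Omega$, every polynomial method satisfies $\|u_k-u^*\|\ge sk^{-Ck}$ for all $k\ge2$.*

*Proof.* The functions $\varphi_j=\sin(j\pi x_1)\prod_{i\ge2}\sin(\pi x_i)$ are eigenfunctions of $K$, with eigenvalues $\mu_j=\pi^{-2}(j^2+d-1)^{-1}$. Let $u^*=s\sum_jj^{-4}\varphi_j$ and $g=-\nabla^2u^*-u^*$. By induction, $u^*-u_k=q(K)u^*$ for a polynomial $q$ of degree at most $k$ with $q(1)=1$.

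The nodes $\mu_1,\dots,\mu_{k+1}$ lie in $(0,1)$ and are separated by at least $\pi^{-2}(k+d)^{-4}$. Lagrange interpolation gives
$$1=q(1)\le(k+1)\big(\pi^2(k+d)^4\big)^k\max_{j\le k+1}|q(\mu_j)|.$$
By orthogonality, $\|u_k-u^*\|\ge\|u_k-u^*\|_{L^2}\ge2^{-d/2}sj^{-4}|q(\mu_j)|$ for every $j$. The result follows. □

### 5.2 Deterministic methods

The remaining examples belong to $\mathcal E(M_d,1)$ with $M_d=2\cdot3^d+2$, and hence to $\mathcal E(M,\theta)$ for all $M\ge M_d$ and $\theta\le1$. We use the following criterion.

**Lemma 5.1** *Let $K=K_0+K_1$. Assume that $K_0$ and $K_1$ have norm at most $2^{-\ell-2}$ and take values in the step functions on $\mathcal D_\ell$. Assume that $1_{Q'}K_0(1-1_{Q'})$ has rank at most one for every dyadic $Q'$. Assume finally that either $K_1=0$, or $d\ge2$, $\operatorname{rank}K_1\le n$ and $\|K_1\|\le2^{-1-n^{1/(d-1)}}$. Then $u\mapsto b+Ku$ belongs to $\mathcal E(M_d,1)$ for every $b$.*

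*Proof.* Since $\|K\|\le2^{-\ell-1}$, (E1) and (E2) are clear. Let $\chi=1_{Q^+}$, and let $z=tKz$ on $Q^+$ with $t\in\{0,1\}$. Then
$$\chi Kz=(I-t\chi K\chi)^{-1}\chi K(1-\chi)z,$$
and the inverse has norm at most 2. The part due to $K_0$ lies in a fixed space of dimension at most $3^d$. The part due to $K_1$ lies in a fixed space of dimension at most $n$. We include the latter space in $H$ if $L^{d-1}\ge n$. Otherwise this part has norm at most $2^{-L}\|z\|$. Adding the spaces for the two values of $t$ gives (E3). □

**Theorem 5.2** *For every deterministic algorithm which makes $k$ evaluations there is a $T\in\mathcal E(M_d,1)$ for which its error is at least $sk^{-Ck}$.*

*Proof.* We use a resisting oracle in the manner of [19]. Choose $j$ with $k+2\le2^j<2(k+2)$, and put $\ell=2j$, $n=2^{dj}$ and $\omega=2^{-\ell-2}$. Let $Q_1,\dots,Q_{k+1}$ be consecutive cubes of $\mathcal D_j$ in a row. Let $f_1,\dots,f_k$ be the evaluation points and $f_{k+1}$ the output.

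When $f_t$ is presented, choose a step function $\psi_t$ on $\mathcal D_\ell$ which is supported in $Q_t$, has norm one, and is $L^2$-orthogonal to $f_1,\dots,f_t$. This is possible because $Q_t$ contains $n>t$ cubes of $\mathcal D_\ell$. Let $\lambda_t(f)$ be the mean of $\psi_tf$ over $Q_t$. Then $\|\lambda_t\|\le1$ and $\lambda_t(\psi_t)\ge1/n$. Define
$$T(f)=s\psi_1+\omega\sum_{t=1}^k\lambda_t(f)\psi_{t+1}.$$
Since $\lambda_t(f_i)=0$ for $t\ge i$, the value $T(f_i)$ involves only $\psi_1,\dots,\psi_i$. The construction is therefore consistent.

For a dyadic $Q'$ there is at most one $t$ such that $Q_{t+1}$ meets $Q'$ while $Q_t\not\subset Q'$. Hence Lemma 5.1 applies with $K_1=0$. Finally, $\lambda_{k+1}(f_{k+1})=0$, whereas $\lambda_{k+1}(u^*)\ge s\omega^kn^{-k-1}$. □

### 5.3 Randomized methods

**Theorem 5.3** *Let $\sigma=1/(2d-2)$ for $d\ge2$, and $\sigma=1$ for $d=1$. For every randomized algorithm which makes $k$ evaluations there is a $T\in\mathcal E(M_d,1)$ for which, with probability at least $1/2$, its error is at least*
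$$s\exp(-Ck^{1+\sigma}\log k).$$

*Proof.* We construct a random $T$. By averaging, it suffices to show that for each deterministic algorithm, with probability at least $1/2$, $T$ lies in the class and the error bound holds.

Let $n=2(k+1)$. Take a rooted tree of height $h$ in which each interior node has $n$ children. Here $h=\lceil k^\sigma\rceil$ if $d\ge2$, and $h=k+2$ if $d=1$. A *block* is the set of children of a node, and $B_0$ is the block of the root. For a node $v$ other than the root, let $B(v)$ be its set of children if $v$ is interior, and let $B(v)=B_0$ if $v$ is a leaf.

Choose $j$ with $n<2^j\le2n$ and put $\ell=j(h+1)$. Each node receives a dyadic cube as its territory, starting with $\Omega$ for the root. A territory is divided into $2^{dj}$ equal subcubes. One of them is the *cell* of the node, and $n$ others are the territories of its children, if it has any. Write $z_v$ for the mean of $z$ over the cell of $v$, and $z_B=(z_v)_{v\in B}$. With independent standard normal vectors $g_v\in\mathbb R^n$, define
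$$T(z)=s+Kz,\qquad Kz=\sum_{v\ne\text{root}}\omega_v\langle g_v,z_{B(v)}\rangle\,1_{\text{cell}(v)}.$$
For interior nodes, $\omega_v=\omega:=2^{-2\ell-6}$. For leaves, $\omega_v=\omega2^{-n^{1/(d-1)}}$ if $d\ge2$, and $\omega_v=0$ if $d=1$.

The $g_v$ have at most $2^{\ell+1}$ entries in all. By Markov's inequality, the event $\mathcal G$ that their moduli sum to at most $2^{\ell+3}$ has probability at least $3/4$. On $\mathcal G$ we have $\|K\|\le2^{-\ell-3}\le1/(8n)$.

Let $K_0$ and $K_1$ be the sums over the interior nodes and over the leaves. Then $\operatorname{rank}K_1\le n$. An interior node contributes to $1_{Q'}K_0(1-1_{Q'})$ only if its cell meets $Q'$ and its territory contains $Q'$. The territories which contain $Q'$ are nested, and only the cell of the smallest can meet $Q'$. Hence Lemma 5.1 applies on $\mathcal G$.

Let $f_1,\dots,f_k$ be the evaluation points and $f_{k+1}$ the output. For a block $B$ put
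$$S^t_B=\operatorname{span}\{(f_1)_B,\dots,(f_t)_B\},\qquad\Delta_t(B)=\operatorname{dist}(u^*_B,S^t_B),$$
with Euclidean distances. The first $t$ answers depend on each $g_v$ only through its projection on $S^t_{B(v)}$, and they determine all the spaces $S_B^{t+1}$. By induction on $t$, given these projections, the remaining components of the $g_v$ are independent and standard normal in the orthogonal complements.

Fix $0\le t\le k$ and a block $B$, and let $\gamma=2^{-\ell-2}$. Since $\dim S_B^{t+1}\le n/2$, some coordinate vector $e_v$ with $v\in B$ has distance at least $1/\sqrt2$ from $S_B^{t+1}$. Take the first such $v$. We claim that the probability that $\mathcal G$ holds and

$$\Delta_{t+1}(B)\ge\frac{\gamma\omega_v}{16}\,\Delta_t(B(v)) \tag{5.1}$$

fails is at most $\gamma$.

To see this, condition on the above projections and on all $g_{v'}$ with $v'\ne v$. Regard $K$ as a matrix acting on cell values, and let $K'$ be this matrix with row $v$ set to zero. We may assume $\|K'\|\le1/(8n)$, since otherwise $\mathcal G$ fails. The cell values of $u^*$ are $c+\lambda a$, where
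$$c=(I-K')^{-1}s\mathbf 1,\qquad a=(I-K')^{-1}e_v,\qquad\lambda=\omega_v\langle g_v,u^*_{B(v)}\rangle.$$
The vectors $c$ and $a$ are fixed by the conditioning, and $|a-e_v|_\infty\le1/(4n)$. In particular $\operatorname{dist}(a_B,S_B^{t+1})\ge1/4$ and $|a_{B(v)}|_2\le2$.

Let $\lambda_0$ minimize $\operatorname{dist}(c_B+\lambda_0a_B,S_B^{t+1})$. Put $y=(c+\lambda_0a)_{B(v)}$ and $\Delta'=\operatorname{dist}(y,S^t_{B(v)})$. Then

$$\Delta_{t+1}(B)\ge|\lambda-\lambda_0|/4,\qquad\Delta_t(B(v))\le\Delta'+2|\lambda-\lambda_0|. \tag{5.2}$$

The definition of $\lambda$ gives
$$(\lambda-\lambda_0)\big(1-\omega_v\langle g_v,a_{B(v)}\rangle\big)=\omega_v\langle g_v,y\rangle-\lambda_0.$$
The right side is conditionally normal with standard deviation $\omega_v\Delta'$. Its modulus is therefore at least $\gamma\omega_v\Delta'$, except with probability at most $\gamma$. On $\mathcal G$ the second factor on the left has modulus at most 2. Thus $\gamma\omega_v\Delta'\le2|\lambda-\lambda_0|$, and (5.2) yields (5.1).

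There are at most $2^\ell$ pairs $(t,B)$. So with probability at least $1/2$, $\mathcal G$ and all the inequalities (5.1) hold. Apply them for $t=k,\dots,0$, starting from $B_0$. This visits $\lfloor(k+1)/h\rfloor$ leaves, and hence none if $d=1$. It ends with some $\Delta_0(B)=|u^*_B|_2\ge s/2$. Since $\sqrt n\|f_{k+1}-u^*\|\ge\Delta_{k+1}(B_0)$, we obtain
$$\log\frac{s}{\|f_{k+1}-u^*\|}\le Ck\ell+C\,\frac kh\,n^{1/(d-1)},$$
where the last term is absent for $d=1$. As $\ell\le Ch\log k$, the right side is at most $Ck^{1+\sigma}\log k$. □

An algorithm with expected cost $k$ finishes within $3k$ evaluations with probability at least $2/3$. Theorem 5.3 therefore shows that, for $M\ge M_d$, the exponent in Theorem 2.1 cannot be replaced by any number below $1/(1+\sigma)$. Table 1 compares the two bounds.

| dimension | lower bound | Theorem 2.1 |
|---|---|---|
| 1 | 1/2 | 1/2 |
| 2 | 2/3 | 3/4 |
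| 3 | 4/5 | 5/6 |

Table 1: Exponent of $\log(1/\epsilon)$ in the number of evaluations, for randomized methods on $\mathcal E(M,\theta)$.

## 6 Conclusion

Eigenvalue clustering accounts for the superlinear convergence of Krylov acceleration on coupled elliptic systems, but it does not determine how fast such systems can be solved from values of $T$. Near a regular solution, mixing with spatially varying coefficients needs only $O((\log1/\epsilon)^{1-1/(2d)})$ evaluations on average. No method with scalar coefficients achieves this on all such systems.

The result is local, it assumes that $M$ and $\theta$ are known, and it counts evaluations only. The constants in our proof are very large, and we make no claim about the practical performance of the algorithm as stated. We have not closed the gap in Table 1 for $d\ge2$. We also do not know whether Theorems 5.2 and 5.3 remain true for the smaller class of mappings which come from differential equations.

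## A Elliptic Systems and the Semiconductor Model

For $x\in\bar\Omega$ let $B_R(x)$ be the intersection of $\Omega$ with the open cube of center $x$ and half-side $R$. We use the Morrey norm
$$[F]_E^2=\sup_{x\in\bar\Omega,\ 0<R\le1}R^{2-d-2\theta}\int_{B_R(x)\cap E}|F|^2 .$$
An equation is said to hold in $E$ if its weak form holds for all test functions in $H^1_\Gamma$ which vanish outside $E$.

We need the De Giorgi estimates in the following standard form. Let $a$ be bounded, measurable and uniformly positive definite. There are $\theta\in(0,1)$ and $C$, depending only on $d$, $\Gamma$ and the ellipticity bounds, with two properties. If $y\in H^1_\Gamma$ solves $-\nabla\cdot(a\nabla y)=\nabla\cdot F+g$ in $\Omega$, then

$$[\nabla y]_\Omega\le C([F]_\Omega+\|g\|). \tag{A.1}$$

If $y\in H^1_\Gamma\cap L^\infty$ solves this equation in $B=B_R(x)$, where $R\le1$, then for $x'\in B_{R/4}(x)$

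$$|y(x')-y(x)|\le C|x'-x|^\theta\big(R^{-\theta}\|y\|_B+[F]_B+\|g\|_B\big). \tag{A.2}$$

Both follow, by Campanato's comparison argument and Morrey's growth theorem [9], from the decay of the Dirichlet integral of solutions of the homogeneous equation. For mixed boundary conditions see [7, 10].

*Proof of Theorem 2.2.* Choose $\theta$ and $C$ to suit all the $a_j^*$. Let $W$ be the Banach space of all $Y\in H^1_\Gamma(\Omega;\mathbb R^p)$ with finite norm $[\nabla Y]_\Omega$. By Morrey's theorem $W$ embeds in $C^\theta(\bar\Omega)$, and hence compactly in $L^\infty$. Let $G_j(F,g)$ be the solution operator in (A.1) for $a=a_j^*$. By (A.1), $U^*-U^D\in W$, so $[\nabla U^*]_\Omega<\infty$.

With $U=U^D+Y$, the system (2.1) reads $\Phi(u,Y)=0$, where
$$\Phi_j(u,Y)=Y_j-G_j\big(a_j(x,u,U)\nabla U_j-a_j^*\nabla Y_j,\ -g_j(x,u,U)\big).$$
Multiplication by bounded functions is continuous in the Morrey norm. Therefore $\Phi:X\times W\to W$ has a locally Lipschitz derivative. At the solution, its derivative in $Y$ is
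$$Y\mapsto\Big(Y_j-G_j\big(a_j'(0,Y)\nabla U_j^*,\,-g_j'(0,Y)\big)\Big)_j .$$
The second term is bounded from $L^\infty$ to $W$, so this is a compact perturbation of the identity. It is injective by regularity, and hence invertible.

The implicit function theorem now gives the branch $U(u)$, with a Lipschitz derivative near $u^*$. We have $Kf=\Pi Y$, where $Y$ solves (2.2) and $\|Y\|_W\le C\|f\|$. This proves (E2) and shows that $K$ is compact. The second regularity condition says that $I-K$ is injective, and (E1) follows.

It remains to prove (E3). We need a maximum norm version, for systems, of the width estimate in [12]. We use a comparison of volumes on nested cubes, in the spirit of the dimension bounds for harmonic functions in [5].

Fix a dyadic cube $Q$ with center $x_Q$ and side $h$, and fix $t\in\{0,1\}$. Let $V$ be the space of all $Y\in W$ which satisfy (2.2) in $Q^+$ with $f=t\Pi Y$. If $z=tKz$ on $Q^+$, then $Kz=\Pi Y$ for some $Y\in V$ with $\|Y\|\le C\|z\|$.

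For $d=1$, the function $Y$ and its fluxes satisfy in $Q^+$ a linear first order system with integrable coefficients. The restrictions of $V$ to $Q$ then form a space of dimension at most $2p$, and (E3) follows. From now on let $d\ge2$.

For $Y\in V$ and $B=B_R(x)\subset Q^+$, the right side of (2.2) satisfies $[F]_B+\|g\|_B\le C\|Y\|_B$. By (A.2) there is a $c_0>0$, independent of $Q$, such that for $R\le1$

$$|Y(x')-Y(x)|\le\tfrac1{16}\|Y\|_{B_R(x)}\qquad\text{for }x'\in B_{c_0R}(x). \tag{A.3}$$

Let $\ell\ge1$ be an integer and put $E_j=B_{h/2+jh/\ell}(x_Q)$, so that $E_0=Q$ and $E_\ell=Q^+$. For $j<\ell$ and $x\in E_j$ let
$$R(x)=\min\{h,\ h/2+(j+1)h/\ell-|x-x_Q|_\infty\}.$$
Then $R(x)\ge h/\ell$ and $B_{R(x)}(x)\subset E_{j+1}$. The points with $2^{-i-1}h<R(x)\le2^{-i}h$ can be covered by $C2^{i(d-1)}$ sets $B_{c_0R(x)}(x)$ centered among them. Summing over $2^i\le\ell$ and using (A.3), we find $N\le C\ell^{d-1}$ points $x_1,\dots,x_N\in E_j$ such that

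$$\|Y\|_{E_j}\le\max_{i\le N}|Y(x_i)|+\tfrac1{16}\|Y\|_{E_{j+1}}\qquad(Y\in V). \tag{A.4}$$

We take the same $N$ for all $j$ and put $n=4pN$. Suppose that $Y^1,\dots,Y^n\in V$ have norm at most one on $Q^+$. Suppose also that each has distance greater than $\delta>0$ from the span of its predecessors, in the norm $\|\cdot\|_Q$. Identify their span with $\mathbb R^n$ through this basis, and let $\mathcal B_j$ be the unit ball of $\|\cdot\|_{E_j}$ in it.

Divide $[-1,1]^{pN}$ into $16^{pN}=2^n$ boxes of side $1/8$. If two elements of $\mathcal B_{j+1}$ have their values at the points $x_i$ in the same box, then by (A.4) they differ by at most $1/4$ on $E_j$. Thus $\mathcal B_{j+1}$ is covered by $2^n$ translates of $\frac14\mathcal B_j$. It follows that
$$\operatorname{vol}\mathcal B_\ell\le2^{-n\ell}\operatorname{vol}\mathcal B_0 .$$

The ball $\mathcal B_\ell$ contains the vectors $\pm Y^i$, so its volume is at least $2^n/n!$. In $\mathcal B_0$, once the coordinates with index greater than $i$ are fixed, the $i$-th coordinate is confined to an interval of length at most $2/\delta$. Hence $\operatorname{vol}\mathcal B_0\le(2/\delta)^n$. We conclude that $\delta\le n2^{-\ell}$.

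A greedy selection with $\delta=2n2^{-\ell}$ must therefore stop after fewer than $n$ steps. The span of the selected functions approximates every $Y\in V$ on $Q$ to within $2n2^{-\ell}\|Y\|_{Q^+}$. Take $\ell=\lceil C'L\rceil$ with $C'$ sufficiently large, apply $\Pi$, and add the spaces for $t=0$ and $t=1$. This gives (E3). □

**Corollary A.1** *Consider (1.1) on $\Omega$ with bounded measurable doping $k_1$, Lipschitz Dirichlet data for $u,v,w$ on $\Gamma$, and insulating conditions elsewhere. Let $(u^*,v^*,w^*)$ be a bounded weak solution at which the linearized system has only the trivial solution in $H^1_\Gamma\cap L^\infty$. Then Gummel's mapping belongs to $\mathcal E(M,\theta)$ for some $M$ and $\theta$, and Theorem 2.1 applies to it. No restriction is placed on the size of the boundary data.*

*Proof.* In the variables $U=(\tilde u,e^{-v},e^{w})$, where $\tilde u$ is the new potential, a Gummel sweep is (2.1) with $p=3$, $\nu=1$ and
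$$a_1=I,\quad a_2=e^uI,\quad a_3=e^{-u}I,\qquad g_1=e^{U_1}U_2-e^{-U_1}U_3-k_1,\quad g_2=g_3=0.$$
The equations for $U_2$ and $U_3$ are linear, and their solutions are positive by the maximum principle. The equation for $U_1$ is then monotone. Hence the sweep has a unique bounded solution, which near $u^*$ is the branch of Theorem 2.2.

If $f=0$ in (2.2), then $Y_2=Y_3=0$ and
$$-\nabla^2Y_1+(e^{u^*-v^*}+e^{w^*-u^*})Y_1=0,$$
so that $Y_1=0$. The case $f=\Pi Y$ is the hypothesis of the corollary, written in the new variables. Thus $U^*$ is regular. □
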